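# A Short Proof of Landscape Equivalence for Ising Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ising problem asks for a sign vector that minimizes a quadratic energy. Banerjee, Mahapatra and Chaudhury relaxed it to a solid cube and added an *admissible attractor* to the energy. They proved that the local minima of this relaxation are, up to scaling, exactly the one-flip local minima of the discrete problem. We give a shorter proof of this landscape equivalence theorem. A single strict inequality shows both that a local minimizer is a corner and that it satisfies the first-order *sufficient* condition. Local minimality is therefore equivalent to a sign test, and the theorem follows by evaluating that test. The only tool is the mean value theorem. The argument also gives the exact range of attractor slopes for which the equivalence holds.

## 1. Introduction

Many hard combinatorial problems, among them MAX-CUT and number partitioning, amount to minimizing an Ising energy over sign vectors (Lucas, 2014). Gradient-based solvers replace the signs by continuous variables, which may create or destroy local minima. The *landscape equivalence theorem* of Banerjee et al. (2026, Theorem 3.13) identifies a class of relaxations for which neither happens.

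**Related Work.** A multilinear function attains its minimum over a cube at a corner (Rosenberg, 1972), and concavity along edge directions is enough for this (Tardella, 1990). Vidyasagar (1995) used a small linear bias to make analog networks converge to discrete local minima. Hager and Krylyuk (1999) studied how diagonal perturbations affect the local minima of a graph-partitioning relaxation. Hager and Hungerford (2014) expressed optimality over a polyhedron through derivatives along its edges, which is the closest general viewpoint to ours. The sufficiency of strict first-order conditions at a vertex is standard; see, for example, Aktas and Kroer (2025, Appendix A).

More recently, Alkhouri et al. (2025) matched the local minima of a quadratic relaxation with maximal independent sets. Sun et al. (2026) gave a MAX-CUT relaxation whose local optima are binary and cannot be improved by one flip. For general couplings and attractors, the only earlier proof we know is that of Banerjee et al. It uses a second-order necessary condition, a first-order necessary condition, and a first-order sufficient condition obtained by compactness. It then proves two inclusions separately.

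**Our Work.** The earlier proof splits into two inclusions because its necessary condition at a corner is a weak inequality, while its sufficient condition is a strict one. Strict concavity in each coordinate closes this gap, and the inequality that closes it also excludes every point that is not a corner. This gives:

- **Exact sign test:** one equivalence replaces the three optimality conditions (Lemma 3.4).
- **Landscape equivalence:** the full theorem follows from one evaluation of the gradient (Theorem 3.6).
- **Exact threshold:** the same evaluation shows precisely how steep the attractor may be (Corollary 3.8).

The setting, the margin, the flip identity and the gradient computation at a corner come from Banerjee et al. The sign test is elementary and in the spirit of the classical work above. Our contribution is its use to shorten the proof. No result from the cited papers is assumed.

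## 2. Preliminaries

**Notations:** We write $\mathbb H_n=\{-1,1\}^n$ and $\mathbb Q_n=[-1,1]^n$. For a fixed $\lambda>0$, the *cube* is $\lambda\mathbb Q_n$, and its *corners* are the points of $\lambda\mathbb H_n$. The $i$-th standard basis vector is $\mathbf e_i$, and $\partial_i$ is the corresponding partial derivative. We set $\min\emptyset=+\infty$.

**Ising Model:** A coupling matrix is a real symmetric $n\times n$ matrix $\mathbf J$ with zero diagonal. Its energy is

$$\mathcal E(\boldsymbol x)=-\tfrac12\,\boldsymbol x^\top\mathbf J\boldsymbol x, \tag{1}$$

and the Ising problem is to minimize $\mathcal E$ over $\mathbb H_n$.

## 3. Local Minima of the Continuous Relaxation

We first recall the relaxation, and then state the sign test and its consequences.

### 3.1. Continuous Reformulation

Given an *attractor* $f:\mathbb R\to\mathbb R$, the relaxed problem is

$$\min_{\boldsymbol x\in\lambda\mathbb Q_n}\ \mathcal H(\boldsymbol x):=\mathcal E(\boldsymbol x)+\sum_{i=1}^n f(x_i). \tag{2}$$

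Its local minimizers, not assumed to be strict, form the set $\operatorname{loc}_{\lambda\mathbb Q_n}(\mathcal H)$.

### 3.2. Landscape Equivalence Analysis

Lemma 3.2 is proved in place, and the other proofs are in Appendix A.

**Definition 3.1** (One-flip local minimum). A vector $\boldsymbol s\in\mathbb H_n$ is a *one-flip local minimum* if no change of a single sign lowers $\mathcal E$. These vectors form the set $\operatorname{loc}_{\mathbb H_n}(\mathcal E)$.

**Lemma 3.2.** *A vector $\boldsymbol s\in\mathbb H_n$ is a one-flip local minimum if and only if $s_i(\mathbf J\boldsymbol s)_i\ge0$ for all $i$.*

*Proof.* Since $\mathbf J$ is symmetric and $J_{ii}=0$, we have $\mathcal E(\boldsymbol s-2s_i\mathbf e_i)-\mathcal E(\boldsymbol s)=2s_i(\mathbf J\boldsymbol s)_i$. ∎

The *margin* of $\mathbf J$ is

$$\gamma=\min\big\{|(\mathbf J\boldsymbol s)_i| \;:\; \boldsymbol s\in\mathbb H_n,\ 1\le i\le n,\ s_i(\mathbf J\boldsymbol s)_i<0\big\}. \tag{3}$$

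Thus none of the numbers $s_i(\mathbf J\boldsymbol s)_i$ lies in $(-\gamma,0)$.

**Definition 3.3** (Admissible attractor; Banerjee et al., 2026). A twice-differentiable function $f$ is *admissible* if it is even, $f''<0$ on $(-\lambda,\lambda)$, and

$$-\lambda\gamma<f'(\lambda)<0. \tag{4}$$

The sign test uses only the concavity of the attractor.

**Lemma 3.4** (Exact sign test). *Let $f$ be continuously differentiable, with $f'$ strictly decreasing on $[-\lambda,\lambda]$. A point $\boldsymbol x$ of the cube is a local minimizer of (2) if and only if it is a corner $\lambda\boldsymbol s$ with*

$$s_i\,\partial_i\mathcal H(\boldsymbol x)<0\qquad\text{for all } i. \tag{5}$$

*Remark 3.5.* Along each coordinate, $\mathcal H$ bends strictly below its tangent line, so even a move with zero initial slope lowers it. At a local minimizer, every feasible coordinate move must therefore have positive initial slope. Two opposite moves cannot both have positive slope, so the point is a corner.

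Evaluating (5) gives the theorem of Banerjee et al.

**Theorem 3.6** (Landscape equivalence). *For every admissible attractor $f$,*

$$\operatorname{loc}_{\lambda\mathbb Q_n}(\mathcal H)=\lambda\operatorname{loc}_{\mathbb H_n}(\mathcal E). \tag{6}$$

*Remark 3.7.* In particular, $\boldsymbol x\mapsto\operatorname{sign}(\boldsymbol x)$ is a bijection from the continuous local minima to the discrete ones. The proof also shows that every local minimizer of (2) is strict, even when some flips leave $\mathcal E$ unchanged.

Because the test is exact, it also tells us when (6) fails. Define

$$v(\boldsymbol s)=\max_i\big(-s_i(\mathbf J\boldsymbol s)_i\big),\qquad \gamma^*=\min\{v(\boldsymbol s):\boldsymbol s\in\mathbb H_n,\ v(\boldsymbol s)>0\}.$$

Every positive $v(\boldsymbol s)$ belongs to the set in (3), so $\gamma^*\ge\gamma$.

**Corollary 3.8** (Exact threshold). *Let $f$ be even and satisfy the hypotheses of Lemma 3.4. Then (6) holds if and only if $f'(\lambda)\ge-\lambda\gamma^*$.*

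*Remark 3.9.* For the quartic attractor $f(x)=\frac\beta4x^4-\frac\alpha2x^2$ with $\beta>0$, admissibility means $3\beta\lambda^2<\alpha<\beta\lambda^2+\gamma$. Corollary 3.8 gives (6) on the larger range $3\beta\lambda^2\le\alpha\le\beta\lambda^2+\gamma^*$. The ratio $\gamma^*/\gamma$ is unbounded already for three spins (Appendix B).

## 4. Discussion

**Comparison of the Proofs.** The table shows what replaces each step of the earlier argument. The lemma numbers in the middle column are those of Banerjee et al.

| Step | Earlier proof | This proof |
|---|---|---|
| Exclude points that are not corners | Second-order necessary condition (Lemma 3.7) | Inequality (8) |
| Constrain the gradient at a minimizing corner | First-order necessary condition (Lemma B.3(a)) | The same inequality |
| Certify a corner | Feasible cone, compactness of its unit vectors, remainder estimate (Lemma B.3(b)) | Signs of the terms in (7) |
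| Match the one-flip minima | Two separate inclusions (Lemmas 3.9 and 3.11) | One evaluation, (9) |

**Fields and Higher-Order Couplings.** Let $P$ be any polynomial that is affine in each variable, and replace $\mathcal E(\boldsymbol x)$ in (2) by $\lambda^2P(\boldsymbol x/\lambda)$. Since $\partial_iP$ does not depend on the $i$-th variable, Lemma 3.4 keeps its proof. Flipping spin $i$ changes $P$ by $-2s_i\partial_iP(\boldsymbol s)$. Hence Theorem 3.6 and Corollary 3.8 hold for the one-flip minima of $P$, with $-\partial_iP(\boldsymbol s)$ in place of $(\mathbf J\boldsymbol s)_i$ throughout.

## 5. Conclusion

Strict concavity in each coordinate reduces local minimality on the cube to a sign test at the corners. For Ising energies, the test compares each $s_i(\mathbf J\boldsymbol s)_i$ with the threshold $f'(\lambda)/\lambda$. Admissibility places that threshold in the gap just below zero, so the test selects exactly the one-flip local minima.

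---

# Appendix

Sections A.1 and A.2, with the one-line Lemma 3.2, form the whole proof of the theorem. Section A.3 and Appendix B concern only the exact threshold.

## A. Mathematical Proofs

### A.1. Proof of Lemma 3.4

**Re-statement:** If $f'$ is continuous and strictly decreasing on $[-\lambda,\lambda]$, the local minimizers of (2) are exactly the corners $\boldsymbol x=\lambda\boldsymbol s$ with $s_i\,\partial_i\mathcal H(\boldsymbol x)<0$ for all $i$.

*Proof.* On the cube, $\partial_i\mathcal H(\boldsymbol x)=f'(x_i)-(\mathbf J\boldsymbol x)_i$ is continuous. It is strictly decreasing in $x_i$, because $J_{ii}=0$. For distinct $\boldsymbol x,\boldsymbol y$ in the cube, the mean value theorem gives a point $\boldsymbol z$ on the open segment between them with

$$\mathcal H(\boldsymbol y)-\mathcal H(\boldsymbol x)=\sum_{i=1}^n(y_i-x_i)\,\partial_i\mathcal H(\boldsymbol z). \tag{7}$$

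Let $\boldsymbol x$ be a local minimizer, and fix $i$. For every small $t\ne0$ such that $\boldsymbol y=\boldsymbol x+t\mathbf e_i$ lies in the cube, (7) and strict monotonicity give

$$0\ \le\ t\,\partial_i\mathcal H(\boldsymbol z)\ <\ t\,\partial_i\mathcal H(\boldsymbol x). \tag{8}$$

The right side cannot be positive for both signs of $t$, so $x_i=\lambda s_i$ with $s_i=\pm1$. The feasible $t$ then have sign $-s_i$, and (8) says that $s_i\,\partial_i\mathcal H(\boldsymbol x)<0$.

Conversely, let $\boldsymbol x=\lambda\boldsymbol s$ satisfy (5), and let $\boldsymbol y\ne\boldsymbol x$ be a point of the cube sufficiently close to $\boldsymbol x$. By continuity, each $\partial_i\mathcal H(\boldsymbol z)$ has sign $-s_i$. So does each nonzero $y_i-x_i$. Hence the sum in (7) is positive. ∎

### A.2. Proof of Theorem 3.6

**Re-statement:** For admissible $f$, we have $\operatorname{loc}_{\lambda\mathbb Q_n}(\mathcal H)=\lambda\operatorname{loc}_{\mathbb H_n}(\mathcal E)$.

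*Proof.* Admissibility makes $f'$ continuous, odd, and strictly decreasing on $[-\lambda,\lambda]$. Oddness gives $s_i\,\partial_i\mathcal H(\lambda\boldsymbol s)=f'(\lambda)-\lambda s_i(\mathbf J\boldsymbol s)_i$, so Lemma 3.4 reads

$$\operatorname{loc}_{\lambda\mathbb Q_n}(\mathcal H)=\lambda\,\big\{\boldsymbol s\in\mathbb H_n:\ s_i(\mathbf J\boldsymbol s)_i>f'(\lambda)/\lambda\ \text{ for all } i\big\}. \tag{9}$$

By (4), the threshold $f'(\lambda)/\lambda$ lies in $(-\gamma,0)$. By (3), no $s_i(\mathbf J\boldsymbol s)_i$ does. The condition in (9) is therefore equivalent to $s_i(\mathbf J\boldsymbol s)_i\ge0$ for all $i$, which is one-flip minimality by Lemma 3.2. ∎

### A.3. Proof of Corollary 3.8

**Re-statement:** For even $f$ satisfying the hypotheses of Lemma 3.4, equality (6) holds if and only if $f'(\lambda)\ge-\lambda\gamma^*$.

*Proof.* Put $\mu=-f'(\lambda)/\lambda$, which is positive because $f'(\lambda)<f'(0)=0$. The derivation of (9) used only the present hypotheses. So the local minimizers of (2) are the corners $\lambda\boldsymbol s$ with $v(\boldsymbol s)<\mu$. By Lemma 3.2, the one-flip local minima are the $\boldsymbol s$ with $v(\boldsymbol s)\le0$. These conditions select the same vectors exactly when no $v(\boldsymbol s)$ lies in $(0,\mu)$, that is, when $\mu\le\gamma^*$. ∎

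## B. A Three-Spin Example

Let $J_{12}=J_{23}=1$ and $J_{13}=1+\varepsilon$, where $0<\varepsilon<1$. Up to a global sign, there are four spin vectors.

| $\boldsymbol s$ | $\big(s_i(\mathbf J\boldsymbol s)_i\big)_{i=1}^3$ | $v(\boldsymbol s)$ |
|---|---|---|
| $(+,+,+)$ | $(2+\varepsilon,\ 2,\ 2+\varepsilon)$ | $-2$ |
| $(-,+,+)$ | $(-2-\varepsilon,\ 0,\ -\varepsilon)$ | $2+\varepsilon$ |
| $(+,-,+)$ | $(\varepsilon,\ -2,\ \varepsilon)$ | $2$ |
| $(+,+,-)$ | $(-\varepsilon,\ 0,\ -2-\varepsilon)$ | $2+\varepsilon$ |

Thus $\gamma=\varepsilon$ and $\gamma^*=2$. The attractor $f(x)=-\theta x^2$ with $\theta>0$ is admissible only for $\theta<\varepsilon/2$, whereas (6) holds exactly for $\theta\le1$.
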